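\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\hat}{\widehat}
\newcommand{\E}{{\rm E}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cP}{{\cal P}}
\newcommand{\bA}{{\mathbf A}}
\newcommand{\bB}{{\mathbf B}}
\newcommand{\bD}{{\mathbf D}}
\newcommand{\bG}{{\mathbf G}}
\newcommand{\bH}{{\mathbf H}}
\newcommand{\bI}{{\mathbf I}}
\newcommand{\bM}{{\mathbf M}}
\newcommand{\bN}{{\mathbf N}}
\newcommand{\bQ}{{\mathbf Q}}
\newcommand{\bS}{{\mathbf S}}
\newcommand{\ba}{{\mathbf a}}
\newcommand{\be}{{\mathbf e}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\bw}{{\mathbf w}}
\newcommand{\bx}{{\mathbf x}}
\newcommand{\by}{{\mathbf y}}
\newcommand{\bz}{{\mathbf z}}
\newcommand{\bve}{\boldsymbol{\varepsilon}}
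\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\dm}{\delta_{\min}}

\title{\bf Threshold Factor Models for High-Dimensional Time Series with an Unknown Threshold Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study a two-regime factor model in which the rule that generates the regimes is known only to belong to a given class. The threshold variable may be one of exponentially many candidates or a sparse combination of them, and the threshold value may be a smooth function of other variables. The factors may be weak, and the noise may be heavy-tailed and strongly correlated across series. We construct an estimator of the rule that uses neither the number of factors nor their strengths. Its error is governed by the local metric dimension of the class, and we prove a matching lower bound for every class. With $p$ series, $n$ observations and a combination of $s\geq2$ out of $m$ variables, the minimax rate is $s\log(em/s)p^{2\dm}/n$, where $\dm$ is the strength index of the stronger regime. The loading spaces are recovered at the rate previously obtained with a given threshold variable, and that rate is shown to be optimal.
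\end{abstract}

\section{Introduction}

Panels with hundreds of serially dependent components are now routine, and factor models are the usual way of making them tractable. Such a model writes a $p\times1$ series as
\[
\by_t=\bA\bx_t+\bve_t,\qquad t=1,\ldots,n,
\]
with a latent process $\bx_t$ of small dimension $k_0$. In the approach of Lam, Yao and Bathia (2011) and Lam and Yao (2012), the noise $\bve_t$ is serially uncorrelated but may have arbitrary correlation across series. The column space of $\bA$ is then recovered from autocovariances at nonzero lags.

The loadings often depend on the state of the system. Liu and Chen (2016) let them follow a hidden Markov chain. Liu and Chen (2020) let them switch from $\bA_1$ to $\bA_2$ when an observed variable $z_t$ crosses a value $r_0$. Write $\|\bA_i\|^2\asymp p^{1-\delta_i}$ and $\dm=\min\{\delta_1,\delta_2\}$. When $p^{\delta_1+\delta_2}=o(n)$, their Theorems 2 and 3 give
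\begin{equation}\label{LC}
\hat r-r_0=O_p\big(p^{(\delta_1+\delta_2)/2}n^{-1/2}\big),
\end{equation}
and the rate $p^{(\delta_i+\dm)/2}n^{-1/2}$ for the $i$-th loading space. Both theorems take the threshold variable as given. Liu and Chen regard finding this variable as the central difficulty in applications. They propose a screening procedure and suggest using linear combinations of variables, but prove no result for either.

Later work in the white noise setting includes matrix-valued series (Liu and E.~Y. Chen, 2019), where the variable is again given and the rate is of the type (\ref{LC}), and change points in time (Liu and Zhang, 2022; Jia, Hu and Gao, 2026). For approximate factor models, whose noise is only weakly correlated across series, Massacci (2017) obtained a superconsistent estimator of a scalar threshold, in line with the univariate theory of Chan (1993). Ma and Tu (2023) treated several thresholds. Richer switching rules have been studied in regression, where the regressors are observed. Lee, Liao, Seo and Shin (2021) consider an index of factors, and Mukherjee, Banerjee and Ritov (2021) obtain rates for sparse change planes that are minimax up to a logarithm. For factor models we know of no rate or lower bound when the complexity of the class of rules grows with $n$.

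In this paper we remove the assumption that the threshold variable is given. The results are stated in terms of the effective sample size
\[
n_*=np^{-2\dm}.
\]
We show that, up to constants, a class of rules can be resolved down to the first scale $\Delta$ at which its local dimension exceeds $n_*\Delta$, and no further. Table 1 lists four consequences. With strong factors, for example, a combination of $s$ out of $m$ variables is estimated more accurately than (\ref{LC}) estimates a single number, as long as $s\log(em/s)=o(n^{1/2})$. The loading spaces keep the rate of Liu and Chen (2020), and the number of factors is estimated consistently.

\begin{table}[h]
\centering
\caption{Minimax rates for the switching rule}
\begin{tabular}{l|l|l}
\hline\hline
Class of rules & Rate & Consistency is possible iff\\ \hline
One given variable & $1/n_*$ & $n_*\to\infty$\\
One of $m$ variables & $1/n_*$ & $\log(em)=o(n_*)$\\
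Combination of $s\geq2$ of $m$ variables & $s\log(em/s)/n_*$ & $s\log(em/s)=o(n_*)$\\
$\alpha$-smooth threshold, $d$ covariates & $n_*^{-\alpha/(\alpha+d)}$ & $n_*\to\infty$\\
\hline\hline
\end{tabular}
\end{table}

Several of our tools are borrowed. Estimation by pairwise tests on local nets goes back to Le Cam (1973) and Birg\'e (1983). The form used here, with successively smaller neighbourhoods, follows Neykov (2023); see Peng, Prasadan and Neykov (2026) for mean estimation with heavy tails. Voting over blocks is the median-of-means tournament of Lugosi and Mendelson (2020), and Lerasle and Oliveira (2011) combined median-of-means with coupling for dependent data. Projecting regime-specific cross moments on an estimated complement space is the idea of Liu and Chen (2020). The new ingredient is the test that compares two rules. It needs no subsample of known regime, no likelihood and no consistent estimate of the weaker loading space, and it allows the moments of the factors to vary with the threshold variable.

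Section 2 describes the model. Section 3 gives the estimators and their error bounds, and Section 4 gives the lower bounds. Conditions and proofs are collected in the Appendix.

\section{Threshold factor model with an unknown switching rule}

Along with $\by_t$ we observe a vector $\bz_t$, which has the same distribution $\mu$ at every time. A \emph{rule} $\gamma$ is a partition of the range of $\bz_t$ into two measurable parts $R_1(\gamma)$ and $R_2(\gamma)$. The numbering of the parts carries no information. The true rule $\gamma_0$ has parts $R_1^0,R_2^0$, and
\begin{equation}\label{model}
\by_t=\bA_i\bx_t+\bve_t\quad\mbox{if }\bz_t\in R_i^0,\qquad i=1,2,
\end{equation}
where $\bA_i$ is $p\times k_0$. The distribution of $\bve_t$ may depend on the time and on the regime.

We know that $\gamma_0$ lies in a class $\Theta$, which is totally bounded under a known metric $\varrho\leq1$. For $\gamma\in\Theta$ let
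\[
W_\gamma=R_1(\gamma)\,\triangle\,R_1^0
\]
be the misclassified set, with the parts of $\gamma$ numbered so that $\mu(W_\gamma)\leq1/2$. We assume that $\varrho(\gamma,\gamma_0)$ is of the same order as $\mu(W_\gamma)$. Our bounds for $\varrho$ are therefore also bounds for the probability of assigning a new observation to the wrong regime.

In the following examples the thresholds lie in a fixed interval, and each metric is rescaled by a constant so that it is at most 1.

\medskip
\noindent{\bf Example 1} (given variable). One part is $\{z<r\}$, and the metric is $|r-\tilde r|$. This is the model of Liu and Chen (2020).

\noindent{\bf Example 2} (one of $m$ variables). One part is $\{z_\ell<r\}$ with $1\leq\ell\leq m$. Rules with the same $\ell$ are compared as in Example 1, and rules with different $\ell$ are at distance 1.

\noindent{\bf Example 3} (sparse combination). One part is $\{\bw'\bz<r\}$, where $|r|\leq\bar r$ and $\bw\in\mathbb R^m$ is a unit vector with at most $s$ nonzero entries. The metric is $\min_\pm\|(\bw,r)\pm(\tilde\bw,\tilde r)\|$. The case $s=m$ is allowed.

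\noindent{\bf Example 4} (varying threshold). Here $\bz=(z_1,\bz_2)$ with $\bz_2\in[0,1]^d$, and one part is $\{z_1<r(\bz_2)\}$. The function $r$ has H\"older smoothness $\alpha>0$, with a fixed bound on its derivatives and H\"older seminorm. The metric is $\int|r-\tilde r|$.

\medskip
\noindent{\bf Remark 1.} If $\mu$ is known, the misclassification probability between two rules can itself serve as $\varrho$. The assumption that links $\varrho$ to $\mu$ then holds for every class.

\section{Estimation procedure with an unknown threshold variable}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_k$ for the $k$-th largest singular value and $\cM(\cdot)$ for a column space. Two $k_0$-dimensional spaces with orthonormal bases $\bQ_1,\bQ_2$ are at distance $\cD=\{1-{\rm tr}(\bQ_1\bQ_1'\bQ_2\bQ_2')/k_0\}^{1/2}$. Fix a nonempty set $\cH$ of nonzero integers in $[-h_0,h_0]$. To avoid end effects, we take the data to be observed at times $1-h_0,\ldots,n+h_0$. The procedure has one tuning constant $L\geq2$, and we put $K=L^6$.

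\subsection{Comparison of two tentative rules}

Two rules $\gamma$ and $\zeta$ define four \emph{cells} $R_a(\gamma)\cap R_i(\zeta)$. Denote the collection of these cells by $\cP(\gamma,\zeta)$. For a block $T$ of $b$ consecutive times, a set $U$ and such a collection $\cP$, define
\begin{gather*}
\hat\bS_T(U,\cP)=\Big[\frac1b\sum_{t\in T}\by_t\by_{t+h}'I(\bz_t\in U,\ \bz_{t+h}\in V)\Big]_{h\in\cH,\,V\in\cP},\qquad
\hat\mu_T(U)=\frac1b\sum_{t\in T}I(\bz_t\in U).
\end{gather*}
The $p\times p$ matrices in the bracket are placed side by side. The test of $\gamma$ against $\zeta$, on the block $T$ and at a scale $\Delta\in(0,1]$, uses $\cP=\cP(\gamma,\zeta)$ and has three steps.
\begin{enumerate}
\item Put $\hat\theta=\max_{U\in\cP}\|\hat\bS_T(U,\cP)\|$. Call a cell $U$ \emph{large} if $\hat\mu_T(U)\geq\Delta/L$. For a large cell put $\bar\bS(U)=\hat\bS_T(U,\cP)/\hat\mu_T(U)$.
\item For $a=1,2$, let $\hat\bM_a$ be the sum of $\bar\bS(U)\bar\bS(U)'$ over the large cells in $R_a(\gamma)$. Let the columns of $\hat\bB_a$ be the orthonormal eigenvectors of $\hat\bM_a$ whose eigenvalues are at most $(\hat\theta/L^3)^2$. If there are none, set $\hat\bB_a=\mathbf0$.
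\item The rule $\gamma$ \emph{passes} if, for at least one $a$,
\begin{equation}\label{test}
\|\hat\bB_a'\bar\bS(U)\|>\hat\theta/L\quad\mbox{for every large cell $U$ in }R_{3-a}(\gamma).
\end{equation}
\end{enumerate}

Thus $\gamma$ passes when some combinations of the series show no serial dependence on one of its parts and clear serial dependence throughout the other. The true rule has this property: take the combinations orthogonal to the loadings of the weaker regime. A wrong rule cuts one of the true regimes in two. Any combination that removes the signal from one piece also removes it from the other, so (\ref{test}) fails.

\medskip
\noindent{\bf Remark 2.} The criterion behind (\ref{LC}) is computed from whole subsamples, whose cross moments carry an error of order $pn^{-1/2}$. On a cell of probability $\Delta$, the error is of order $p(\Delta/n)^{1/2}$, while the signal of the stronger regime is of order $p^{1-\dm}\Delta$. The two balance at $\Delta=1/n_*$.

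\subsection{Estimation of the switching rule}

Let $\Delta_l=2^{-l}$. Let $N_l$ be the largest number of rules that lie in a common ball of radius $3\Delta_l$ and have pairwise distances greater than $\Delta_l/K$. The \emph{local dimension} $J_l$ is the smallest positive integer with
\[
N_l\leq(7K)^{J_l}.
\]
It depends only on $(\Theta,\varrho)$ and $L$. Any integer upper bound can be used in its place in the procedure and in Theorem 1. Let $\Theta_l$ be a fixed maximal subset of $\Theta$ with pairwise distances greater than $\Delta_l/K$.

Start from any $\hat\gamma_0\in\Theta$, and carry out the following stage for $l=0,1,\ldots,\lfloor\log_2n\rfloor$.
\begin{enumerate}
\item Cut the sample into $2J_l-1$ consecutive stretches of length $\lfloor n/(2J_l-1)\rfloor$. The $J_l$ odd-numbered stretches are the blocks.
\item The candidates are the rules in $\Theta_l$ within distance $2\Delta_l$ of $\hat\gamma_l$. A candidate \emph{wins} if, against each candidate, it passes the test at scale $\Delta_l$ on more than half of the blocks.
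\item Let $\hat\gamma_{l+1}$ be the first winner in a fixed ordering. If there is no winner, or if the blocks are empty, let $\hat\gamma_{l+1}=\hat\gamma_l$.
\end{enumerate}
The estimator $\hat\gamma$ is the output of the last stage. No stopping rule is needed, because the late stages, which the data cannot resolve, can move the estimate only a short distance.

Below, $\tau$ is the constant in the conditions of Appendix A.1, and $\beta(k)$ is the $\beta$-mixing coefficient of $\{(\by_t,\bz_t)\}$ at lag $k$.

\begin{theorem}
Assume Conditions 1--6. There is a constant $L_0=L_0(\tau,h_0)$, and for each $L\geq L_0$ a constant $C_1=C_1(\tau,h_0,L)$, with the following property. If $l\geq0$ satisfies
\begin{equation}\label{dim}
C_1J_j\leq n_*\Delta_j\qquad\mbox{for }j=0,\ldots,l,
\end{equation}
then
\[
P\{\varrho(\hat\gamma,\gamma_0)>3\Delta_l\}\leq\frac{C_1}{n_*\Delta_l}+4\sum_{j\leq l:\,J_j>1}\beta\Big(\Big\lfloor\frac n{8J_j}\Big\rfloor\Big).
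\]
\end{theorem}

The bound holds for all $n$ and $p$. The size of the class enters only through (\ref{dim}) and the mixing term. In the asymptotic statements that follow, $p$, $m$, $s$ and the model may vary with $n$, while $\tau$, $h_0$ and $L\geq L_0$ are fixed.

\begin{corollary}
Assume Conditions 1--7 and $n_*\to\infty$.
\begin{itemize}
\item[(a)] In Example 1, $P(|\hat r-r_0|>\epsilon)\leq C/(n_*\epsilon)$ for every $\epsilon>0$. Condition 7 is not needed here.
\item[(b)] In Example 2, if $\log m=o(n_*)$, then $P(\hat\ell=\ell_0)\to1$ and $\hat r-r_0=O_p(1/n_*)$.
\item[(c)] In Example 3, if $s\log(em/s)=o(n_*)$, then $\varrho(\hat\gamma,\gamma_0)=O_p\{s\log(em/s)/n_*\}$.
\item[(d)] In Example 4, $\int|\hat r-r_0|=O_p(n_*^{-\alpha/(\alpha+d)})$.
\end{itemize}
\end{corollary}

The rate in (a) is at most the square of (\ref{LC}). Part (b) shows that it survives a search over exponentially many candidates. Part (c) covers the linear combinations proposed in Remark 11 of Liu and Chen (2020), with no logarithmic loss. The exponent in (d) is the one known for boundary estimation in images (Korostelev and Tsybakov, 1993), with $n_*$ in place of $n$. None of these results requires $p^{\delta_1+\delta_2}=o(n)$.

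\medskip
\noindent{\bf Remark 3.} Stage $l$ runs at most $N_l^2J_l$ tests. In Example 3 this number is polynomial in $m$ for fixed $s$, but exponential in $s$. The constants are not optimized, and $L_0$ depends on the unknown $\tau$. Our aim is to determine the attainable accuracy, and we report no numerical study.

\subsection{Estimation of the loading spaces and the number of factors}

If $\hat\gamma$ were used directly to split the sample, the misclassified observations would bias the estimated loading spaces. In Examples 1--4 we avoid this by discarding the observations near the estimated boundary.

Fix $\eta>0$. Compute $\hat\gamma$ from the first third of the sample, and let $T$ be the last third. Let $\hat\gamma^{(1)}$ and $\hat\gamma^{(2)}$ be the rules obtained from $\hat\gamma$ by lowering and raising its threshold by $\eta$. Let $\hat U_1$ be the part of $\hat\gamma^{(1)}$ below its threshold, and $\hat U_2$ the part of $\hat\gamma^{(2)}$ above its threshold. Define
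\[
\hat\bS_i=\hat\bS_T\big(\hat U_i,\cP(\hat\gamma^{(i)},\hat\gamma)\big),\qquad
\hat k_i=\#\{k:\sigma_k(\hat\bS_i)\geq\sigma_1(\hat\bS_i)/L\},
\]
and let $\hat\bQ_i$ consist of the first $\hat k_i$ left singular vectors of $\hat\bS_i$.

\begin{theorem}
Consider one of Examples 1--4 under Conditions 1--7 and the assumptions of the corresponding part of Corollary 1. Let the true threshold stay at least $2\eta$ from the ends of its interval. In Example 3 assume also that $\mu(|\bu'\bz|>x)\leq2e^{-x^2/\tau}$ for all unit vectors $\bu$ and all $x>0$, and that $s\log(em/s)(\log n)^{1/2}=o(n_*)$. Number the regimes to match $\hat\gamma$. If $p^{\delta_i+\dm}=o(n)$, then $P(\hat k_i=k_0)\to1$ and
\[
\cD(\cM(\hat\bQ_i),\cM(\bA_i))=O_p\big(p^{(\delta_i+\dm)/2}n^{-1/2}\big).
\]
\end{theorem}

This is the rate in Theorem 3 of Liu and Chen (2020), now without knowledge of the threshold variable or of $k_0$. It does not involve $m$, $s$ or $\alpha$. Apart from the factor $(\log n)^{1/2}$ in Example 3, the class of rules only has to be small enough for consistent estimation of the rule.

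\section{Limits of the search for a threshold variable}

The next theorem shows that the preceding bounds cannot be improved, even with Gaussian data, one factor and independent $\bz_t$.

\begin{theorem}
Let $p\geq2$, $n\geq h_0$ and $\delta_1,\delta_2\in[0,1]$. Suppose that $\Theta$ and $\mu$ satisfy Condition 4 for every $\gamma_0\in\Theta$. There is a family of models (\ref{model}) with $k_0=1$, Gaussian factor and noise, and i.i.d.\ $\bz_t\sim\mu$, which satisfies Conditions 1--7 with constants depending only on $\tau$ and $h_0$, and for which the following hold.
\begin{itemize}
\item[(a)] Suppose that $N\geq2$ rules have pairwise distances in $[\epsilon,\Delta]$, where $\epsilon>0$ and $\log N\geq480\tau n_*\Delta$. For every estimator $\tilde\gamma$, there is a model in the family whose rule $\gamma_0$ is one of these $N$ rules and under which
\[
P\{\varrho(\tilde\gamma,\gamma_0)\geq\epsilon/2\}\geq1/4.
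\]
\item[(b)] Even if $\gamma_0$ is known, for every estimator $\tilde\cM$ of the line $\cM(\bA_i)$ there is a model in the family under which
\[
P\Big\{\cD(\tilde\cM,\cM(\bA_i))\geq\tfrac1{40}\min\big(1,\,p^{(\delta_i+\dm)/2}n^{-1/2}\big)\Big\}\geq1/4.
\]
\end{itemize}
\end{theorem}

Theorems 1 and 3 match for an arbitrary class. Whenever $N_l\geq2$, we have $\log N_l\geq J_l/2$. Apply part (a) with $\epsilon=\Delta_l/K$ and $\Delta=6\Delta_l$. It shows that an error of order $\Delta_l$ is unavoidable at any such scale with $J_l\geq5760\tau n_*\Delta_l$. Up to the constant, this is the reverse of the inequality in (\ref{dim}).

\begin{corollary}
In the setting of Theorem 3, let $n_*$ be sufficiently large. For every estimator there is a model under which, with probability at least $1/4$, the error in $\varrho$ is at least a constant times
\begin{itemize}
\item $1/n_*$ in Examples 1 and 2;
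\item $\min\{1,s\log(em/s)/n_*\}$ in Example 3, for $2\leq s\leq m$;
\item $n_*^{-\alpha/(\alpha+d)}$ in Example 4.
\end{itemize}
In Example 2, if $\log m\geq480\tau n_*$, every procedure selects the wrong variable with probability at least $1/4$ under some model.
\end{corollary}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Berbee, H. (1979). {\it Random Walks with Stationary Increments and Renewal Theory}. Mathematisch Centrum, Amsterdam.

Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. {\it Z. Wahrsch. Verw. Gebiete}, 65, 181--237.

Chan, K.~S. (1993). Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model. {\it Ann. Statist.}, 21, 520--533.

Hansen, B.~E. (2000). Sample splitting and threshold estimation. {\it Econometrica}, 68, 575--603.

Jia, L., Hu, S., and Gao, Z. (2026). Structural change detection in high-dimensional transformed factor models via canonical correlation analysis. arXiv:2606.01553.

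Kolmogorov, A.~N. and Tikhomirov, V.~M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. {\it Uspekhi Mat. Nauk}, 14, 3--86.

Korostelev, A.~P. and Tsybakov, A.~B. (1993). {\it Minimax Theory of Image Reconstruction}. Springer.

Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. {\it Ann. Statist.}, 40, 694--726.

Lam, C., Yao, Q., and Bathia, N. (2011). Estimation of latent factors for high-dimensional time series. {\it Biometrika}, 98, 901--918.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. {\it Ann. Statist.}, 1, 38--53.

Lee, S., Liao, Y., Seo, M.~H., and Shin, Y. (2021). Factor-driven two-regime regression. {\it Ann. Statist.}, 49, 1656--1678.

Lerasle, M. and Oliveira, R.~I. (2011). Robust empirical mean estimators. arXiv:1112.3914.

Liu, X. and Chen, E.~Y. (2019). Helping effects against curse of dimensionality in threshold factor models for matrix time series. arXiv:1904.07383.

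Liu, X. and Chen, R. (2016). Regime-switching factor models for high-dimensional time series. {\it Statist. Sinica}, 26, 1427--1451.

Liu, X. and Chen, R. (2020). Threshold factor models for high-dimensional time series. {\it J. Econometrics}, 216, 53--70. Numbered items are cited from arXiv:1809.03643.

Liu, X. and Zhang, T. (2022). Estimating change-point latent factor models for high-dimensional time series. {\it J. Statist. Plann. Inference}, 217, 69--91.

Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. {\it J. Eur. Math. Soc.}, 22, 925--965.

Ma, C. and Tu, Y. (2023). Shrinkage estimation of multiple threshold factor models. {\it J. Econometrics}, 235.

Massacci, D. (2017). Least squares estimation of large dimensional threshold factor models. {\it J. Econometrics}, 197, 101--129.

Mukherjee, D., Banerjee, M., and Ritov, Y. (2021). On robust learning in the canonical change point problem under heavy tailed errors in finite and growing dimensions. arXiv:2105.11591.

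Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. {\it IEEE Trans. Inform. Theory}, 69, 1244--1260.

Peng, T., Prasadan, A., and Neykov, M. (2026). Robust mean estimation under star-shaped constraints with heavy-tailed noise. arXiv:2604.05063.

Rio, E. (2017). {\it Asymptotic Theory of Weakly Dependent Random Processes}. Springer.

Tsybakov, A.~B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.
\par}

\section*{Appendix A.1 Regularity Conditions}

Let $\tau\geq1$ be a constant. Put $\theta=p^{1-\dm}$ and $\bG_{t,h}=\E(\bx_t\by_{t+h}'\mid\bz_t,\bz_{t+h})$, which we assume to exist. For a block $T$ of length $b$, define
\[
\bGamma_T(U,\cP)=\Big[\frac1b\sum_{t\in T}\E\{\bG_{t,h}I(\bz_t\in U,\ \bz_{t+h}\in V)\}\Big]_{h\in\cH,\,V\in\cP}.
\]

\noindent{\bf Condition 1.} The maximal correlation coefficients $\rho(k)$ of the process $\{(\by_t,\bz_t)\}$ satisfy $\sum_{k\geq1}\rho(k)\leq\tau$.

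\smallskip
\noindent{\bf Condition 2.} $\E(\bve_t\by_{t+h}'\mid\bz_t,\bz_{t+h})=\mathbf0$ for all $t$ and all $h\in\cH$.

\smallskip
\noindent{\bf Condition 3.} The $k_0$ singular values of $\bA_i$ lie between $\tau^{-1}p^{(1-\delta_i)/2}$ and $\tau p^{(1-\delta_i)/2}$, where $\delta_i\in[0,1]$. Moreover $\cD(\cM(\bA_1),\cM(\bA_2))\geq1/\tau$.

\smallskip
\noindent{\bf Condition 4.} For every $\gamma\in\Theta$, both parts of $\gamma$ have $\mu$-measure at least $1/\tau$, and
\[
\tau^{-1}\varrho(\gamma,\gamma_0)\leq\mu(W_\gamma)\leq\tau\varrho(\gamma,\gamma_0).
\]

\noindent{\bf Condition 5.} Let
\[
v_t=1+\sum_{h\in\cH}\big\{p^{-2}\|\by_t\|^2\|\by_{t+h}\|^2+\theta^{-1}\|\bG_{t,h}\|^2\big\}.
\]
For all $t$, $\gamma\in\Theta$ and $h\in\cH\cup\{0\}$, we have $\E v_t\leq\tau$ and $\E\{v_tI(\bz_{t+h}\in W_\gamma)\}\leq\tau\mu(W_\gamma)$.

\smallskip
\noindent{\bf Condition 6.} For every $\gamma\in\Theta$, every cell $U\in\cP(\gamma,\gamma_0)$ and every block $T$ used by the procedure,
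\[
\sigma_{k_0}\{\bGamma_T(U,\cP(\gamma,\gamma_0))\}\geq\tau^{-1}\theta^{1/2}\mu(U).
\]

\noindent{\bf Condition 7.} $\beta(k)\leq\bar\beta(k)$ for a fixed nonincreasing sequence with $\sum_j\bar\beta(2^j)<\infty$.

\medskip
\noindent{\bf Remark 4.} These conditions and those of Liu and Chen (2020) are not nested. We do not require Gaussian noise, moments beyond the fourth, or distinct eigenvalues. On the other hand, we use $\rho$-mixing, as Hansen (2000) does, and $\beta$-mixing, in place of $\alpha$-mixing. Condition 5 also asks that moments stay bounded on the misclassified sets, a property that Liu and Chen use implicitly in their Lemma 1.

Their cross moment identities rest on Condition 2 and on the formula $\bG_{t,h}=\E(\bx_t\bx_{t+h}'\mid\bz_t,\bz_{t+h})\bA_j'$, where $j$ is the regime at time $t+h$. Given this formula, Condition 6 for Example 1 and the full sample follows from their Conditions 4, 5, 7 and 8.

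\medskip
\noindent{\bf Remark 5.} We require neither stationarity of the factors nor their independence of $\bz_t$. If $\bz_t$ depends on past observations, $\cH$ should contain only negative integers. Condition 2 then holds whenever $\bve_t$ has mean zero given $\bz_t$ and the past.

Here is a simple case in which Conditions 2, 5 and 6 hold. The processes $\{\bx_t\}$, $\{\bz_t\}$ and $\{\bve_t\}$ are independent. The noise is centered and serially independent. The fourth moments of $\|\bx_t\|$ and of the entries of $\bve_t$ are bounded. Finally, $\bx_t$ is stationary, and for some $h\in\cH$ both $\sigma_{k_0}\{\E(\bx_t\bx_{t+h}')\}$ and $P(\bz_{t+h}\in R_i^0\mid\bz_t)$, with $i$ the stronger regime, are bounded away from zero. To check Condition 6, note that one of the two cells $V\subset R_i^0$ has $P(\bz_t\in U,\bz_{t+h}\in V)\geq c\mu(U)$ on average over the block.

Condition 4 holds in all four examples when the variables compared with the threshold are independent standard normal and, in Example 4, $\bz_2$ is uniform and independent of $z_1$. In Example 3 this reduces to the Gaussian measure between two lines in the plane, which is of the order of their angle plus the difference of their offsets.

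\section*{Appendix A.2 Lemmas and Proofs}

The positive constants $c$ and $C$ may change from line to line. In Lemmas 1--3 and in the proofs of Theorems 1 and 2 they depend only on $\tau$ and $h_0$, and in particular not on $L$. We take $L_0$ large enough for the finitely many inequalities below that require $L$ to be large. The parts of each rule are numbered as in the definition of $W_\gamma$. This is harmless, since the test does not depend on the numbering.

By (\ref{model}) and Condition 2,
\begin{equation}\label{mean}
\E\hat\bS_T(U,\cP)=\bA_1\bGamma_T(U\cap R_1^0,\cP)+\bA_2\bGamma_T(U\cap R_2^0,\cP).
\end{equation}

\begin{lemma}
Assume Conditions 1 and 5. Let $T$ have length $b$, let $\gamma,\zeta\in\Theta$ and $\cP=\cP(\gamma,\zeta)$, and put $v(U)=\max_t\E\{v_tI(\bz_t\in U)\}$.
\begin{itemize}
\item[(a)] $\|\bGamma_T(U,\cP)\|\leq C\theta^{1/2}\min\{v(U),\mu(U)^{1/2}\}$.
\item[(b)] If $U\triangle\tilde U\subset W_\zeta$, then $\|\bGamma_T(\tilde U,\cP)-\bGamma_T(U,\cP(\gamma,\gamma_0))\|\leq C\theta^{1/2}\mu(W_\zeta)$.
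\item[(c)] $\E\|\hat\bS_T(U,\cP)-\E\hat\bS_T(U,\cP)\|_F^2\leq Cp^2v(U)/b$ and ${\rm Var}\{\hat\mu_T(U)\}\leq Cv(U)/b$.
\end{itemize}
\end{lemma}

\noindent{\it Proof:} The norm of a matrix is at most the sum of the norms of its blocks, and there are at most $8h_0$ blocks. The first bound in (a) follows from $\|\bG_{t,h}\|\leq\theta^{1/2}v_t$. The second follows from $\E\|\bG_{t,h}\|^2\leq\tau\theta$ and the Cauchy--Schwarz inequality.

In (b), the indicators in corresponding blocks differ only if $\bz_t$ or $\bz_{t+h}$ lies in $W_\zeta$. The difference of two such blocks therefore has norm at most
\[
\theta^{1/2}\max_t\E\big[v_t\{I(\bz_t\in W_\zeta)+I(\bz_{t+h}\in W_\zeta)\}\big]\leq2\tau\theta^{1/2}\mu(W_\zeta).
\]

For (c), write $\hat\bS_T(U,\cP)=b^{-1}\sum_{t\in T}\boldsymbol\xi_t$. Then $\|\boldsymbol\xi_t\|_F^2\leq p^2v_tI(\bz_t\in U)$, and $\boldsymbol\xi_t$ depends only on the times within $h_0$ of $t$. Apply the definition of $\rho$ to each entry, and then the Cauchy--Schwarz inequality to the sum over entries. The sum of the entrywise covariances of $\boldsymbol\xi_t$ and $\boldsymbol\xi_{t+k}$ is at most $\rho(k-2h_0)p^2v(U)$ for $k>2h_0$, and at most $p^2v(U)$ for $0\leq k\leq2h_0$. Summing over pairs of times gives the first bound. The second is proved in the same way, using $v_t\geq1$. \hfill$\square$

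\medskip
For the next two lemmas, fix $\Delta\in(0,1]$ and two rules in $\Theta$ with
\[
\varrho(\gamma,\gamma_0)\leq3\Delta,\qquad\varrho(\gamma^*,\gamma_0)\leq\Delta/K.
\]
For $a,i\in\{1,2\}$ and a block $T$ of length $b$, write
\begin{align*}
U_{ai}&=R_a(\gamma)\cap R_i^0,&\mu_{ai}&=\mu(U_{ai}),&\bGamma_{ai}&=\bGamma_T(U_{ai},\cP(\gamma,\gamma_0)),\\
U_{ai}^*&=R_a(\gamma)\cap R_i(\gamma^*),&\hat\mu_{ai}&=\hat\mu_T(U_{ai}^*),&\hat\bS_{ai}&=\hat\bS_T(U_{ai}^*,\cP(\gamma,\gamma^*)).
\end{align*}
Call $T$ \emph{good} for $(\gamma,\gamma^*)$ if, for all $a$ and $i$,
\begin{equation}\label{good}
\|\hat\bS_{ai}-\bA_i\bGamma_{ai}\|\leq L^{-5}\theta(\mu_{ai}+\Delta),\qquad
|\hat\mu_{ai}-\mu_{ai}|\leq L^{-5}(\mu_{ai}+\Delta).
\end{equation}

\begin{lemma}
Under Conditions 1--5, $\|\bGamma_{ai}\|\leq C\theta^{1/2}(\mu_{ai}+\Delta)$, and
\[
P(T\mbox{ is not good})\leq CL^{10}p^{2\dm}/(b\Delta).
\]
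\end{lemma}

\noindent{\it Proof:} If $a\neq i$, then $U_{ai}\subset W_\gamma$, so $v(U_{ai})\leq3\tau^2\Delta$. If $a=i$, then $\mu_{ii}\geq1/\tau-3\tau\Delta$. Hence $\mu_{ii}+\Delta\geq1/(3\tau^2)$, while $v(U_{ii})\leq\tau$. We also have $U_{ai}\triangle U_{ai}^*\subset W_{\gamma^*}$ and $\mu(W_{\gamma^*})\leq\tau\Delta/K$. In all cases, therefore,
\begin{equation}\label{vbound}
v(U_{ai})+v(U_{ai}^*)\leq C(\mu_{ai}+\Delta).
\end{equation}
The first claim now follows from Lemma 1(a).

Use (\ref{mean}), and apply Lemma 1(b) to the sets $U_{ai}\cap R_j^0$ and $U_{ai}^*\cap R_j^0$ for $j=1,2$. Since $\|\bA_j\|\leq\tau\theta^{1/2}$, this gives
\[
\|\E\hat\bS_{ai}-\bA_i\bGamma_{ai}\|\leq C\theta\Delta/L^6.
\]
Likewise $|\E\hat\mu_{ai}-\mu_{ai}|\leq\tau\Delta/L^6$. For large $L$, these biases are at most half of the bounds in (\ref{good}). By Lemma 1(c), (\ref{vbound}) and Chebyshev's inequality, the first inequality in (\ref{good}) fails with probability at most
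\[
\frac{Cp^2(\mu_{ai}+\Delta)/b}{L^{-10}\theta^2(\mu_{ai}+\Delta)^2}\leq\frac{CL^{10}p^{2\dm}}{b\Delta}.
\]
The second fails with probability at most $CL^{10}/(b\Delta)$. \hfill$\square$

\begin{lemma}
Assume Conditions 1--6, and let $T$ be good for $(\gamma,\gamma^*)$. On $T$ and at scale $\Delta$,
\begin{itemize}
\item[(a)] $\gamma^*$ passes against $\gamma$;
\item[(b)] if $\varrho(\gamma,\gamma_0)>\Delta/2$, then $\gamma$ does not pass against $\gamma^*$.
\end{itemize}
\end{lemma}

\noindent{\it Proof:} We may assume $\delta_1=\dm$. The two tests use the same cells $U_{ai}^*$ and the same $\hat\theta$. We repeatedly use the inequality $\|{\mathbf X}\bH\|\geq\|{\mathbf X}\|\sigma_{k_0}(\bH)$, valid when $\bH$ has $k_0$ rows.

\smallskip
{\it Step 1: the scale.} Lemma 2 and (\ref{good}) give $\hat\theta\leq C\theta$. One of $\mu_{11},\mu_{21}$ is at least $1/(2\tau)$. For that cell, Conditions 3 and 6 give $\|\bA_1\bGamma_{a1}\|\geq\theta/(2\tau^3)$. By (\ref{good}),
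\begin{equation}\label{scale}
c\theta\leq\hat\theta\leq C\theta.
\end{equation}

{\it Step 2: the large cells.} Suppose that $\hat\mu_{ai}\geq\Delta/L$. Then (\ref{good}) gives $\mu_{ai}\geq\Delta/(2L)$. Hence $\mu_{ai}+\Delta\leq3L\mu_{ai}$ and $|\hat\mu_{ai}-\mu_{ai}|\leq\mu_{ai}/2$. Put $\bH_{ai}=\bGamma_{ai}/\hat\mu_{ai}$. By Condition 6, Lemma 2 and (\ref{good}),
\begin{equation}\label{large}
\begin{gathered}
\bar\bS(U_{ai}^*)=\bA_i\bH_{ai}+\bN_{ai},\\
\sigma_{k_0}(\bH_{ai})\geq\frac{\theta^{1/2}}{2\tau},\qquad\|\bH_{ai}\|\leq CL\theta^{1/2},\qquad\|\bN_{ai}\|\leq\frac{6\theta}{L^4}.
\end{gathered}
\end{equation}
Conversely, if $\mu_{ai}\geq\Delta/(4\tau)$, then (\ref{good}) shows that $U_{ai}^*$ is large.

\smallskip
{\it Step 3: proof of (a).} Let $\hat\bM$ and $\hat\bB$ be the matrices formed from the part $R_2(\gamma^*)$, whose cells are $U_{12}^*$ and $U_{22}^*$. The largest sine of the principal angles between two spaces is at least their distance $\cD$. By Condition 3, there is therefore a unit vector $\bu$ with $\bu'\bA_2=\mathbf0$ and $\|\bu'\bA_1\|\geq\theta^{1/2}/\tau^2$.

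By (\ref{large}), $\bu'\hat\bM\bu\leq72\theta^2/L^8$. The eigenvalues of $\hat\bM$ on the complement of $\cM(\hat\bB)$ exceed $\hat\theta^2/L^6$, so (\ref{scale}) gives $\|(\bI-\hat\bB\hat\bB')\bu\|\leq C/L$. Thus
\[
\|\hat\bB'\bA_1\|\geq\|\bu'\hat\bB\hat\bB'\bA_1\|\geq\theta^{1/2}/\tau^2-C\theta^{1/2}/L\geq c\theta^{1/2}.
\]
For every large cell $U_{a1}^*$ in $R_1(\gamma^*)$, (\ref{scale}) and (\ref{large}) now give
\[
\|\hat\bB'\bar\bS(U_{a1}^*)\|\geq c\theta-6\theta/L^4>\hat\theta/L.
\]
Hence $\gamma^*$ passes.

\smallskip
{\it Step 4: proof of (b).} We claim that, for some $i$, both $\mu_{1i}$ and $\mu_{2i}$ are at least $\Delta/(4\tau)$. If not, choose in each true regime a cell of measure below $\Delta/(4\tau)$. The union of the two chosen cells has measure below $\Delta/(2\tau)$. This union is $R_1(\gamma)$, $R_2(\gamma)$, $W_\gamma$ or the complement of $W_\gamma$. By Condition 4 each of these four sets has measure at least $\Delta/(2\tau)$, which is a contradiction.

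For this $i$, both $U_{1i}^*$ and $U_{2i}^*$ are large by Step 2. Fix either value of $a$. The matrix $\bar\bS(U_{ai}^*)\bar\bS(U_{ai}^*)'$ is one of the positive semidefinite summands of $\hat\bM_a$, so $\|\hat\bB_a'\bar\bS(U_{ai}^*)\|\leq\hat\theta/L^3$. By (\ref{scale}) and (\ref{large}), $\|\hat\bB_a'\bA_i\|\leq C\theta^{1/2}/L^3$. Applying (\ref{large}) to the other cell, we obtain
\[
\|\hat\bB_a'\bar\bS(U_{3-a,i}^*)\|\leq C\theta/L^2+6\theta/L^4<\hat\theta/L.
\]
So (\ref{test}) fails for both values of $a$. \hfill$\square$

\medskip
We use Berbee's coupling in the following form (Berbee, 1979; Rio, 2017, Chapter 5). Let $X_1,\ldots,X_J$ be random vectors, and let the $\beta$-coefficient between $(X_1,\ldots,X_{k-1})$ and $X_k$ be at most $\beta$ for each $k$. On an enlarged probability space there are independent $X_1^\circ,\ldots,X_J^\circ$ such that $X_1^\circ=X_1$, each $X_k^\circ$ has the law of $X_k$, and $P(X_k^\circ\neq X_k)\leq\beta$.

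\medskip
\noindent{\bf Proof of Theorem 1.} We take $C_1\geq16h_0$. Then (\ref{dim}) implies that $l\leq\log_2n$ and that $n/J_j\geq16h_0$ for $j\leq l$.

By maximality of $\Theta_j$, there is $\gamma_j^*\in\Theta_j$ within $\Delta_j/K$ of $\gamma_0$. Let ${\cal B}_j$ be the set of rules in $\Theta_j$ within $3\Delta_j$ of $\gamma_0$. This set is not random and has at most $N_j$ elements. Let ${\cal E}_j$ be the event that, for every $\gamma\in{\cal B}_j$, more than half of the blocks of stage $j$ are good for $(\gamma,\gamma_j^*)$ at scale $\Delta_j$.

\smallskip
{\it Step 1: the error on ${\cal E}_0\cap\cdots\cap{\cal E}_l$.} We show by induction that $\varrho(\hat\gamma_j,\gamma_0)\leq\Delta_j$ for $j\leq l+1$. This holds for $j=0$ because $\varrho\leq1$.

Suppose that it holds for some $j\leq l$. Then $\gamma_j^*$ is a candidate, and every candidate lies in ${\cal B}_j$. By Lemma 3(a), $\gamma_j^*$ wins, so a winner exists. Any winner $\gamma$ passes against $\gamma_j^*$ on more than half of the blocks, and hence on at least one block that is good for $(\gamma,\gamma_j^*)$. Lemma 3(b) gives $\varrho(\gamma,\gamma_0)\leq\Delta_{j+1}$, which completes the induction.

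Whatever happens at a later stage $j$, the estimate moves by at most $2\Delta_j$. Therefore
\[
\varrho(\hat\gamma,\gamma_0)\leq\Delta_{l+1}+\sum_{j>l}2\Delta_j<3\Delta_l.
\]

{\it Step 2: the probability of ${\cal E}_j$.} Fix $j\leq l$ and write $J=J_j$. The block length satisfies $b\geq n/(4J)$. By Lemma 2, a given block fails to be good for a given pair with probability at most
\[
q=CL^{10}J/(n_*\Delta_j).
\]
Let $X_k$ collect the observations within $h_0$ of the $k$-th block. These determine whether that block is good. Successive $X_k$ are separated by a lag of at least $b-2h_0\geq n/(8J)$. Take Berbee's copies $X_k^\circ$. By Markov's inequality, the probability that $X_k^\circ\neq X_k$ for at least $J/4$ indices is at most $4\beta(\lfloor n/(8J)\rfloor)$. It is zero if $J=1$. This event does not depend on $\gamma$, so it is counted only once.

Put $\kappa=\lceil J/4\rceil$. By independence, the probability that at least $\kappa$ of the copies fail to be good for some $\gamma\in{\cal B}_j$ is at most
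\[
N_j2^Jq^\kappa\leq\{(14K)^4q\}^\kappa=(Ju_j)^\kappa,\qquad\mbox{where }u_j=\frac{C^*}{n_*\Delta_j},\quad C^*=CL^{10}(14K)^4.
\]
If neither of these two events occurs, then for each $\gamma\in{\cal B}_j$ fewer than $J/2$ blocks fail to be good, so ${\cal E}_j$ holds.

Take $C_1=\max\{8C^*,16h_0\}$. Then (\ref{dim}) gives $Ju_j\leq1/2$, and so
\[
(Ju_j)^\kappa\leq4\kappa u_j2^{1-\kappa}\leq4u_j.
\]
Finally, $\sum_{j\leq l}4u_j\leq8u_l\leq C_1/(n_*\Delta_l)$. \hfill$\square$

\medskip
\noindent{\bf Proof of Corollary 1.} We first bound the local dimensions.

In Example 1, $N_j\leq6K+1$, so $J_j=1$. In Example 2, $J_j\leq2+\log m$ for $j\leq1$. For $j\geq2$ a ball of radius $3\Delta_j<1$ involves a single variable, so $J_j=1$. In Example 3, apply the volume bound for packings separately to each support and each sign. This gives $N_j\leq2\binom ms(6K+1)^{s+1}$, and hence $J_j\leq Cs\log(em/s)$. In Example 4, the logarithm of the $\epsilon$-packing number of the class in the supremum norm is at most $C\epsilon^{-d/\alpha}$ (Kolmogorov and Tikhomirov, 1959). Hence $J_j\leq C\Delta_j^{-d/\alpha}$, with $C$ depending on the class and on $L$.

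For (a), measure $\epsilon<1$ in the metric $\varrho$ and choose $l$ with $3\Delta_l\leq\epsilon<6\Delta_l$. Either (\ref{dim}) holds and Theorem 1 applies, or $6C_1/(n_*\epsilon)>1$ and there is nothing to prove.

For (b)--(d), let $\epsilon_n$ be the stated rate, and choose $l$ with $M\epsilon_n\leq\Delta_l<2M\epsilon_n$. If $M$ is a large constant, (\ref{dim}) holds for all large $n$, and the first term in Theorem 1 is at most $C_1/M$. By (\ref{dim}), $n/(8J_j)\geq2^j$, so the $j$-th mixing term is at most $4\bar\beta(2^j)$. For fixed $j$ this term tends to zero, because $J_j=o(n)$. The sum tends to zero by dominated convergence. In (b), an error below 1 implies $\hat\ell=\ell_0$. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem 2.} The data used for $\hat\gamma$ and the data used on $T$ are separated by a lag of order $n$. By Berbee's coupling we may treat them as independent, at the cost of an event whose probability tends to zero. We then condition on $\hat\gamma$.

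With probability tending to one, $\hat\gamma^{(i)}\in\Theta$ and
\begin{equation}\label{pure}
\mu(\hat U_i\setminus R_i^0)\leq1/n.
\end{equation}
In Examples 1 and 2 the set in (\ref{pure}) is empty as soon as the variable is correct and $|\hat r-r_0|<\eta$. The same is true in Example 4. There the class is compact in the supremum norm, so $L^1$ consistency implies uniform consistency. In Example 3, choose the sign of $(\bw_0,r_0)$ to match $\hat\gamma$. If $|\hat r-r_0|<\eta/2$, every point of the set satisfies $|(\hat\bw-\bw_0)'\bz|>\eta/2$. Its measure is then at most $2\exp\{-\eta^2/(4\tau\|\hat\bw-\bw_0\|^2)\}$. Since $\|\hat\bw-\bw_0\|^2\log n=o_p(1)$ by Corollary 1(c), (\ref{pure}) follows.

Put $U=\hat U_i\cap R_i^0$, $\cP=\cP(\hat\gamma^{(i)},\hat\gamma)$ and $\bH=\bGamma_T(U,\cP)$. The set $U$ is a cell of $\cP(\hat\gamma^{(i)},\gamma_0)$. By Condition 4 and (\ref{pure}), $\mu(U)\geq1/(2\tau)$ for large $n$. Since $\mu(W_{\hat\gamma})=o_p(1)$, Condition 6 and Lemma 1(a,b) show that, with probability tending to one,
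\[
c\theta^{1/2}\leq\sigma_{k_0}(\bH)\leq\|\bH\|\leq C\theta^{1/2}.
\]
By (\ref{mean}), $\hat\bS_i=\bA_i\bH+\bN$, where
\[
\bN=\bA_{3-i}\bGamma_T(\hat U_i\setminus R_i^0,\cP)+\{\hat\bS_i-\E(\hat\bS_i\mid\hat\gamma)\}.
\]
The first term has norm at most $C\theta n^{-1/2}$ by Lemma 1(a) and (\ref{pure}). The second is $O_p(pn^{-1/2})$ by Lemma 1(c). Hence $\|\bN\|=O_p(pn^{-1/2})$.

Put $\theta_i=p^{1-(\delta_i+\dm)/2}$. The matrix $\bA_i\bH$ has rank $k_0$, and its nonzero singular values lie in $[c\theta_i,C\theta_i]$. By assumption $\|\bN\|=o_p(\theta_i)$. For $L\geq L_0$, Weyl's inequality therefore gives $P(\hat k_i=k_0)\to1$.

Let $\bB_i$ be an orthonormal basis of the complement of $\cM(\bA_i)$, so that $\bB_i'\hat\bS_i=\bB_i'\bN$. When $\hat k_i=k_0$, the singular value decomposition of $\hat\bS_i$ gives
\[
\cD(\cM(\hat\bQ_i),\cM(\bA_i))\leq\|\bB_i'\hat\bQ_i\|\leq\frac{\|\bN\|}{\sigma_{k_0}(\hat\bS_i)}=O_p\Big(\frac p{\theta_in^{1/2}}\Big).
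\]
This is the stated rate. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem 3.} {\it The family.} Let $\be_1,\be_2$ be unit vectors that are constant on two disjoint sets of $\lfloor p/2\rfloor$ coordinates and zero elsewhere. Let $\bve_t$ be i.i.d.\ $N(\mathbf0,\bSigma)$ with
\[
\bSigma=\bI+(p-1)(\be_1\be_1'+\be_2\be_2').
\]
All entries of $\bSigma$ are at most 4. Fix $h_1\in\cH$, and let $x_t=(\nu_t+\nu_{t-|h_1|})/\sqrt2$ with $\nu_t$ i.i.d.\ $N(0,1)$. The sequences $\{\nu_t\}$, $\{\bve_t\}$ and $\{\bz_t\}$ are independent. Let $\bA_i=p^{(1-\delta_i)/2}\bu_i$, where $\bu_1,\bu_2$ are unit vectors in the span of $\be_1,\be_2$ whose lines form an angle of at least $\pi/4$. The rule is any element of $\Theta$, and either of its parts may carry $\bA_1$.

The process is $h_0$-dependent, and $\E\{\|\by_t\|^4\mid(\bz_u)_u\}\leq Cp^2$. Conditions 1--5 and 7 follow. For Condition 6, let $j$ be the stronger regime and let $V$ be the larger of the two cells in $R_j^0$, so that $\mu(V)\geq1/(2\tau)$. The block $(h_1,V)$ of $\bGamma_T(U,\cP(\gamma,\gamma_0))$ equals $\mu(U)\mu(V)\bA_j'/2$. Its norm is at least $\theta^{1/2}\mu(U)/(4\tau)$.

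\smallskip
{\it The divergence.} Condition on all the $\bz_t$, and put $\ba_t=\bSigma^{-1/2}\bA_i=p^{-\delta_i/2}\bu_i$ when $\bz_t\in R_i^0$. The stacked vector of the $\bSigma^{-1/2}\by_t$ is centered Gaussian with covariance
\[
\bOmega=\bI+\bD\bSigma_x\bD'.
\]
Here $\bD$ is block diagonal with blocks $\ba_t$, and $\bSigma_x$ is the covariance matrix of the factor path. We have $\|\bD\|\leq p^{-\dm/2}$ and $\|\bSigma_x\|\leq2$.

For two models in the family, the sum of the two conditional Kullback--Leibler divergences equals
\[
\tfrac12{\rm tr}\{(\bOmega-\tilde\bOmega)\tilde\bOmega^{-1}(\bOmega-\tilde\bOmega)\bOmega^{-1}\}\leq\tfrac12\|\bOmega-\tilde\bOmega\|_F^2,
\]
because both inverses have norm at most 1. Moreover $\|\bOmega-\tilde\bOmega\|_F\leq4p^{-\dm/2}\|\bD-\tilde\bD\|_F$. There are $n+2h_0\leq3n$ observations. Averaging over the $\bz_t$, we obtain
\begin{equation}\label{KL}
{\rm KL}(P,\tilde P)\leq24\,np^{-\dm}\,\E\|\ba_t-\tilde\ba_t\|^2.
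\end{equation}

{\it Part (a).} Take $\bu_i=\be_i$, and let $P_1,\ldots,P_N$ be models with the $N$ given rules. By Condition 4, we can assign the loadings to the parts so that those of $P_k$ and $P_1$ differ on a set of measure at most $\tau\Delta$. On that set $\|\ba_t-\tilde\ba_t\|^2\leq2p^{-\dm}$. By (\ref{KL}),
\[
{\rm KL}(P_k,P_1)\leq48\tau n_*\Delta\leq0.1\log N.
\]
An estimator with error below $\epsilon/2$ identifies $k$. For $N\geq3$, Fano's inequality shows that any test of the $N$ models errs with average probability at least $0.9-\log2/\log3>1/4$. For $N=2$, Pinsker's inequality gives the lower bound $\{1-(0.05\log2)^{1/2}\}/2>1/4$. See Tsybakov (2009, Chapter 2) for both inequalities.

\smallskip
{\it Part (b).} Fix the rule. Compare the model with $\bu_1=\be_1$, $\bu_2=\be_2$ to the one in which $\bu_i$ is rotated by the angle
\[
\phi=0.1\min\{1,p^{(\delta_i+\dm)/2}n^{-1/2}\}.
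\]
By (\ref{KL}), the divergence is at most $24np^{-\dm-\delta_i}\phi^2\leq0.24$. By Pinsker's inequality, any test errs with average probability greater than $1/4$. On lines, $\cD$ is a metric, and the two loading spaces are at distance $\sin\phi\geq\phi/2$. An estimator with error below $\phi/4$ would identify the model. \hfill$\square$

\medskip
\noindent{\bf Proof of Corollary 2.} We apply Theorem 3(a). Constants may now depend on the fixed features of each example.

In Examples 1 and 2, take two thresholds on the same variable at distance $c/n_*$. For the claim about selection, take the $m$ rules with a common threshold, and $\epsilon=\Delta=1$.

In Example 3, put $g=\lfloor(m-1)/(s-1)\rfloor$ and form $s-1$ disjoint groups of $g$ coordinates among the last $m-1$. Consider the unit vectors $\bu$ with exactly one nonzero entry, equal to $\pm(s-1)^{-1/2}$, in each group. These are words of length $s-1$ over an alphabet of size $2g$. By the Gilbert--Varshamov bound, there are $N\geq2$ of them, any two differing in at least a quarter of the groups, with
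\[
\log N\geq c(s-1)\log(2g)\geq cs\log(em/s).
\]
Their pairwise distances lie in $[2^{-1/2},2]$. For $\phi\leq1/2$, the rules with $r=0$ and $\bw=((1-\phi^2)^{1/2},\phi\bu')'$ have pairwise distances in $[c\phi,C\phi]$. Take $\phi$ to be a small multiple of $\min\{1,s\log(em/s)/n_*\}$.

In Example 4, start from a constant function in the interior of the threshold interval. Divide $[0,1]^d$ into $M^d$ equal cubes, and add a smooth bump of height $cM^{-\alpha}$ on each cube of a chosen subset. The Gilbert--Varshamov bound gives $N$ such functions with $\log N\geq cM^d$ and pairwise distances in $[cM^{-\alpha},CM^{-\alpha}]$. Take $M$ to be an integer near a large multiple of $n_*^{1/(\alpha+d)}$. \hfill$\square$

\end{document}
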